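# Divergence of the Rate Matrix Expansion for Retrial Queues with a Guard Channel and Three or More Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stable Markovian retrial queue with $c\ge2$ channels, one of which is reserved for handover and retrial calls. Kajiwara and Phung-Duc expanded its rate matrices in powers of $1/n$, where $n$ is the orbit size. We ask whether this matrix series converges. When fresh calls arrive at a positive rate, it converges if and only if $c=2$, whatever the values of the rates. For $c\ge3$ the rate matrices are then not rational in $n$, and the $m$th root of the norm of the $m$th coefficient reaches the order $m/\log m$ and does not exceed it. Truncation after $n\log n$ terms nevertheless leaves an error of at most $n^{-(1+o(1))n}$. Without fresh calls, the model is the ordinary M/M/$c$/$c$ retrial queue. For this queue with $c\ge3$, we prove divergence outside a discrete set of retrial rates. Exceptions do occur: for infinitely many M/M/3/3 retrial queues, the stationary distribution is a negative binomial term multiplied by polynomials.

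## 1. Introduction

This paper deals with a retrial queue that models a base station in a cellular network. A blocked call joins an orbit and tries again later. The last idle channel, called the guard channel, is closed to fresh calls and open to handover and retrial calls. The system is a level-dependent quasi-birth-and-death (QBD) process, and its stationary distribution is determined by rate matrices $R^{(n)}$, $n\ge1$.

Expansions of these matrices in $1/n$ have been studied by several authors. Liu and Zhao [12] obtain the first terms for the M/M/$c$/$c$ retrial queue and deduce tail estimates, which Kim et al. [11] sharpen by generating functions. Phung-Duc [14] gives expansions of every order for a class of queues that contains this one. Kajiwara and Phung-Duc [10] do the same for the guard channel model. In an example with 100 channels, they observe that the partial sums settle at the exact value after about five terms. The expansions in these papers are asymptotic statements about a fixed number of terms. To our knowledge, the convergence of the full series has not been examined.

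Convergence turns out to be equivalent to the existence of a rational formula for $R^{(n)}$. Such formulae are known for one or two servers [10, 12]. For more servers, the ordinary queue has been solved by continued fractions and other limiting procedures [7, 13, 15], and the lack of explicit solutions has often been noted [6]. Avram et al. [1] attribute it to an irregular singular point of the differential system for the generating functions. That observation concerns the whole system. It does not exclude a simple form for the one solution that has probabilistic meaning.

We prove three groups of results, all for stable queues.

1. If fresh calls have a positive rate and $c\ge3$, the series diverges and $R^{(n)}$ is not rational in $n$, with no exceptional parameters (Theorem 3.1). For the ordinary queue with $c\ge3$, the same holds unless the retrial rate satisfies an explicit integrality condition (Theorem 3.2).
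2. Whenever the series diverges, its coefficients grow like the Bell numbers up to a geometric factor, in the sense of an upper limit. A suitable truncation always has a superexponentially small error (Theorem 4.1).
3. The ordinary queue with three servers has infinitely many exceptional parameter values, at which the stationary distribution has a closed form (Theorem 5.1). The simplest has arrival, service and retrial rates in the ratio $15:28:2$.

Several ideas are borrowed. The reduction to a scalar recurrence follows [13, 15]. Following orders of vanishing along a recurrence, and comparing them with the exponent at infinity, is the method of van Hoeij [8] and of Cluzeau and van Hoeij [3] for finding hypergeometric solutions. We apply it to a space of solutions, for all $c$ at once. Growth of Bell type is a known feature of difference equations of level $1^+$; see Immink [9], and see [2] for the Bell numbers themselves. The upper bound in Theorem 4.1 is therefore of the expected kind, and most of the work there lies in the lower bound.

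Section 2 sets up the model and reduces it to a contraction. Section 3 proves divergence, Section 4 estimates the coefficients, and Section 5 constructs the solvable queues. Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. Model and Formulation

### 2.1 Model

There are $c\ge2$ servers, each with exponential service times of rate $\nu$. Handover and fresh calls form independent Poisson streams of rates $\lambda_1>0$ and $\lambda_2\ge0$. A handover call is accepted when at least one server is idle, and a fresh call when at least two are idle. All other calls join the orbit. Each call in the orbit retries at rate $\mu$ and succeeds when at least one server is idle. The case $\lambda_2=0$ is the ordinary M/M/$c$/$c$ retrial queue.

Put $\lambda=\lambda_1+\lambda_2$. Throughout, we assume the stability condition $\rho=\lambda/(c\nu)<1$ [10, Lemma 2.1]. Unless $\mu$ is displayed, time is scaled so that $\mu=1$. We write

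$$p=\begin{cases}2,&\lambda_2>0,\\1,&\lambda_2=0,\end{cases}\qquad d=\Big\lfloor\frac{c-1}2\Big\rfloor .$$

With $i$ busy servers, arrivals join the orbit at rate $b_i$, where $b_c=\lambda$, $b_{c-1}=\lambda_2$ and $b_i=0$ otherwise. They enter service at rate $a_i=\lambda-b_i$.

### 2.2 Level-dependent QBD process

Let $\pi_{i,n}$ be the stationary probability of $i$ busy servers and $n$ calls in the orbit, and let $\pi_n=(\pi_{0,n},\dots,\pi_{c,n})$. The generator has the following blocks:

- $Q_0=\operatorname{diag}(b_i)$;
- $Q_2^{(n)}$, which has $n$ on the superdiagonal and zeros elsewhere;
- the tridiagonal matrix $Q_1^{(n)}$, whose row $i$ has entries $i\nu$, $-(\lambda+i\nu+n1_{i<c})$, $a_i$.

We have $\pi_n=\pi_{n-1}R^{(n)}$, where the rate matrices form the minimal nonnegative solution of

$$Q_0+R^{(n)}Q_1^{(n)}+R^{(n)}R^{(n+1)}Q_2^{(n+1)}=O.\tag{2.1}$$

Only the last $p$ rows of $R^{(n)}$ are nonzero. Denote them by $r^{(n)}$, and put

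$$W(n)=nr^{(n)}=(w_{\ell,i}(n)),\qquad c-p<\ell\le c,\quad 0\le i\le c.$$

A prime on a matrix or a row vector selects its last $p$ columns.

We use two known facts: see [10, Lemma 2.4 and Theorem 3.1], and [14, Proposition 2.3 and Section 3.2] for $\lambda_2=0$. The first is

$$\sum_{i<c}w_{\ell,i}(n)=b_\ell.\tag{2.2}$$

The second is that there are matrices $\Theta_j$ such that, for each fixed $m$,

$$r^{(n)}=\sum_{j=0}^m\Theta_jn^{-j}+O(n^{-m-1}),\qquad n\to\infty.\tag{2.3}$$

We call $\hat r(z)=\sum_{m\ge0}\Theta_mz^{-m}$ the *Taylor series*. It *converges* if it converges for large $|z|$, and it *diverges* otherwise. Thus divergence means that the series of at least one entry diverges at every $n$.

By (2.1) and (2.2), every sequence of row vectors with $\sigma_n=\sigma'_{n-1}W(n)$ satisfies

$$(\lambda+i\nu+n1_{i<c})\sigma_{i,n}=a_{i-1}\sigma_{i-1,n}+nb_i\sigma_{i,n-1}+\sigma_{i-1,n+1}+(i+1)\nu\sigma_{i+1,n},\tag{2.4}$$

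$$\lambda_2\sigma_{c-1,n-1}+\lambda\sigma_{c,n-1}=\sum_{i<c}\sigma_{i,n}.\tag{2.5}$$

Here $0\le i\le c$, and terms with first index $-1$ or $c+1$ are zero. For $\sigma_n=n!\,\pi_n$, these are the balance and level-crossing equations.

Let $H$ be the tridiagonal matrix indexed by $0,\dots,c-p$ whose row $i$ has entries $-i\nu$, $\lambda+i\nu$, $-\lambda$. Put $P(z)=\det(zI+H)$.

**Lemma 2.1.**

(i) *The eigenvalues $\xi_1<\xi_2<\cdots$ of $H$ are real, simple and positive. If $H$ has order three, then $\xi_1$ is a weighted mean, with positive weights, of $\lambda/3$, $(\lambda-\nu)/2$ and $\lambda-2\nu$.*

(ii) *$W'(n)$ is invertible for $n\ge1$.*

*Proof.* The matrix $-H$ generates an irreducible birth-and-death process with killing. This gives the first assertion, as well as a positive left eigenvector for $\xi_1$. For order three, multiply $H(3,2,1)^{\mathsf T}=(\lambda,\lambda-\nu,\lambda-2\nu)^{\mathsf T}$ by that eigenvector.

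For (ii), suppose that $\sigma'_{n-1}W'(n)=0$. Then $\sigma'_n=0$ and $\sigma_{n+1}=0$. Equations (2.4) with $i\le c-p$ give $(\sigma_{i,n})_{i\le c-p}(nI+H)=0$, so $\sigma_n=0$. The remaining equations give $\sigma'_{n-1}=0$. ∎

### 2.3 Reduction to a contraction

For a solution of (2.4) and (2.5), put $y_n=\sigma_{0,n}$ and

$$v_j(n)=\begin{cases}y_{n+j},&j=-1,0,\\ y_{n+j}/n^{2j-1},&j\ge1,\end{cases}\qquad v(n)=(v_{1-p}(n),\dots,v_d(n)).$$

Let $\Lambda_z=\operatorname{diag}(z^{-2},z^{-1})$ if $p=2$, and $\Lambda_z=z^{-1}$ if $p=1$.

**Lemma 2.2.** *There are rational matrices $C(z),Z_0(z),Z_1(z)$, bounded at infinity, such that every solution satisfies, for large $n$,*

$$v(n)=v(n+1)A(n),\qquad \sigma'_{n-1}=n^{c-1}v(n)Z_0(n),\qquad\sigma_n=n^cv(n)Z_1(n),$$

*where $A(z)=z^{-2}\operatorname{diag}(\Lambda_z^{-1},I_d)\,C(z)$. They have the following properties.*

(a) *$C(\infty)$ and its leading $p\times p$ block are invertible.*

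(b) *The first $p$ rows of $Z_0(\infty)$ form an invertible matrix, and its other rows vanish.*

(c) *$(Z_0,Z_1)$ has rank $p+d$ over $\mathbb C(z)$.*

(d) *For $i<c$, column $i$ of $Z_1(z)$ is $z^{i-c}\big(\mathbf e_0/(i!\nu^i)+O(1/z)\big)$, where $\mathbf e_0$ selects the coordinate $v_0$.*

*Proof.* See Appendix A. ∎

Partition $C$ into blocks of sizes $p$ and $d$. For a $p\times d$ matrix $X$, define

$$F_z(X)=(C_{11}+\Lambda_zXC_{21})^{-1}(C_{12}+\Lambda_zXC_{22}),$$

$$\Phi(z,X)=[(I,X)Z_0(z)]^{-1}(I,X)Z_1(z).$$

The matrices $(I,X)A(z)$ and $(I,F_z(X))$ have the same row space. Put $X_\infty=C_{11}(\infty)^{-1}C_{12}(\infty)$.

The map $F_z$ is multiplication by $\Lambda_z$ followed by a linear fractional map. By (a), for large $|z|$ the latter is biholomorphic from a neighbourhood of $O$ onto a neighbourhood of $X_\infty$, uniformly in $z$. Hence there are $\delta,K>0$ and an integer $L\ge\max(K/\delta,2K)$ with the following properties. Let $\mathcal U$ be the closed ball of radius $2\delta$ about $X_\infty$. For $|z|\ge L$ and $X\in\mathcal U$, the maps $F_z(X)$, $z^{-p}F_z^{-1}(X)$ and $\Phi(z,X)$ are holomorphic in $(1/z,X)$, and

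$$\|F_z(X)-X_\infty\|\le\frac K{|z|},\qquad \operatorname{Lip}_{\mathcal U}F_z\le\frac K{|z|},\qquad\operatorname{Lip}_{\mathcal U}F_z^{-1}\le K|z|^p.\tag{2.6}$$

Put $X_0=X_\infty$ and $X_k(z)=F_z\circ\cdots\circ F_{z+k-1}(X_\infty)$. If $|z+j|\ge L$ for $0\le j<k$, then

$$\|X_k(z)-X_{k-1}(z)\|\le\prod_{j=0}^{k-1}\frac K{|z+j|}.\tag{2.7}$$

So $X_k$ converges on $\mathcal D=\{z:|z+j|>L\text{ for }j=0,1,\dots\}$ to a holomorphic function $X(z)$ with values in $\mathcal U$, and

$$X(z)=F_z(X(z+1)).\tag{2.8}$$

Equation (2.8) continues $X$ meromorphically to $\mathbb C$, one unit to the left at a time. No denominator vanishes identically, because every right half-plane meets $\mathcal D$. All poles satisfy $\operatorname{Re}z\le L$ and $|\operatorname{Im}z|\le L$.

By (2.7), the expansions of the $X_k$ at infinity stabilize coefficientwise to a formal solution $\hat X$ of (2.8). It is the asymptotic expansion of $X(z)$ as $z\to+\infty$. When $c=2$, we have $d=0$ and $X$ is empty.

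**Lemma 2.3.** *For large $n$ we have $r^{(n)}=\Phi(n,X(n))$, and*

$$w_{\ell,i}(n)=b_\ell\,\frac{(c-1)!}{i!}\Big(\frac\nu n\Big)^{c-1-i}\big(1+O(1/n)\big),\qquad i<c.\tag{2.9}$$

*The entries of $\hat r$ and those of $\hat X$ generate the same field over $\mathbb C(z)$.*

*Proof.* Let $\Sigma'_0=I_p$ and $\Sigma_n=\Sigma'_{n-1}W(n)$. Let $(V_1(n),V_2(n))$ be the corresponding matrix of vectors $v(n)$, with $V_1$ square, and put $\Delta_n=V_2(n)-V_1(n)X(n)$. Lemma 2.2 and (2.8) give

$$\Delta_n=n^{-2}\Delta_{n+1}\big(C_{22}(n)-C_{21}(n)X(n)\big).$$

Since $r^{(n)}$ is bounded, $\|\Delta_n\|\le n!\,e^{O(n)}$. Iterating the last identity therefore forces $\Delta_n=0$. Thus

$$\Sigma'_{n-1}=n^{c-1}V_1(I,X)Z_0,\qquad \Sigma_n=n^cV_1(I,X)Z_1.$$

The first matrix is invertible by Lemma 2.1(ii), so $W(n)=n\Phi(n,X(n))$. Properties (b) and (d) give (2.9), with the constant fixed by (2.2).

It follows that $\hat r=\Phi(z,\hat X)$. Conversely, multiplying $(I,\hat r)$ by a rational right inverse of $(Z_0,Z_1)$ gives $[(I,\hat X)Z_0]^{-1}(I,\hat X)$. From this matrix, $\hat X$ is recovered by rational operations. ∎

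## 3. Divergence of the Taylor series

We say that the rate matrices are *rational* if their entries agree with rational functions of $n$ for all large $n$. Lemma 3.1 reduces convergence to rationality by a classical continuation argument. Lemmas 3.2 and 3.3 give two descriptions of $\det W'$, which the theorems then compare.

**Lemma 3.1.** *The Taylor series converges if and only if the rate matrices are rational.*

*Proof.* Rationality clearly implies convergence. If $\hat r$ converges, so does $\hat X$, by Lemma 2.3. Its sum satisfies (2.8) and lies in $\mathcal U$ near infinity. By the contraction property (2.6), the sum equals $X(z)$ for large real $z$, and hence near infinity. Thus $X$ is meromorphic on the Riemann sphere, so it is rational. The same then holds for $\Phi(z,X(z))$. ∎

**Lemma 3.2.** *For a positive constant $k_0$, we have $\det W'(n)=k_0\,n\big(1+\gamma/n+O(n^{-2})\big)$, where*

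$$\gamma=\begin{cases}-(c-1)(\nu+\lambda/c),&\lambda_2>0,\\ \lambda/c,&\lambda_2=0.\end{cases}$$

*Proof.* By (2.2) and (2.9), $w_{\ell,c-1}(n)=b_\ell\big(1-(c-1)\nu/n+O(n^{-2})\big)$. The last column of (2.1) reads

$$w_{\ell,c}(n)\,T_n=n\lambda1_{\ell=c}+w_{\ell,c-1}(n)\big[\lambda_1+w_{c-1,c-1}(n+1)\big].$$

Here $w_{c-1,c-1}=0$ if $p=1$, and

$$T_n=\lambda+c\nu-w_{c,c-1}(n+1)=c\nu\Big(1+\frac{(c-1)\lambda}{cn}+O(n^{-2})\Big).$$

For $p=2$, a column operation gives $\det W'(n)=n\lambda\,w_{c-1,c-1}(n)/T_n$. For $p=1$, we have $\det W'(n)=(n\lambda+\lambda^2+O(1/n))/T_n$. Expanding these expressions proves the claim. ∎

Define

$$\eta=(c+1)\Big(\frac\lambda c+\frac{\nu+1}3\Big),\qquad E(z)=\begin{cases}1,&c\text{ odd},\\ z+\eta,&c\text{ even}.\end{cases}$$

**Lemma 3.3.** *Suppose that the rate matrices are rational. Then there are monic polynomials $P_0$, $E_0$ and $S$ such that $P_0$ divides $z^{p-1}P(z)$, $E_0$ divides $E$, $\deg S\ge c-1$, and*

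$$\det W'(z)=k_0\,\frac{P_0(z)}{E_0(z)}\,\frac{S(z)}{S(z-1)}.$$

*Proof.* See Appendix B. ∎

Let $\tau\ge0$ be minus the sum of the zeros of $P_0$. Comparing Lemmas 3.2 and 3.3 at infinity gives

$$\deg P_0=1+\deg E_0,\qquad \gamma+\eta\deg E_0=\tau+\deg S.\tag{3.1}$$

**Theorem 3.1.** *Let $\lambda_2>0$, $\rho<1$ and $c\ge2$. If $c=2$, the rate matrices are rational and the Taylor series converges. If $c\ge3$, they are not rational and the Taylor series diverges.*

*Proof.* For $c=2$, Lemma 2.3 gives rationality, which is already known from [10].

Let $c\ge3$, and suppose that the rate matrices are rational. Since $\gamma<0$, (3.1) rules out $E_0=1$. Hence $c$ is even, $E_0=z+\eta$ and $\deg P_0=2$. As $P_0$ divides $zP(z)$, at least one of its zeros is some $-\xi_j$. Thus $\gamma+\eta\ge\xi_1+c-1$, that is,

$$\frac{2\lambda}c\ \ge\ \xi_1+\frac23(c-2)(\nu+1).\tag{3.2}$$

By stability, the left side is less than $2\nu$. This excludes $c\ge6$.

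For $c=4$, (3.2) implies $\lambda>8\nu/3$. The matrix $H$ has order three, so Lemma 2.1 gives $\xi_1>2\nu/3$. The right side of (3.2) then exceeds $2\nu$, which is again impossible. Lemma 3.1 completes the proof. ∎

**Remark 3.1.** For $c=2$ and $\lambda_2>0$, a direct calculation gives

$$\det W'(z)=\rho\lambda_2\,\frac{z(z+\lambda)}{z+\eta}\cdot\frac{z+1+\lambda+\nu}{z+\lambda+\nu}.$$

This has the form stated in Lemma 3.3, and (3.2) holds with equality.

**Theorem 3.2.** *Let $\lambda_2=0$, $\rho<1$ and $c\ge3$, and let the retrial rate be $\mu>0$. If the Taylor series converges, there is an integer $D\ge c-1$ such that either*

$$\frac\lambda c=\xi_j+D\mu\quad\text{for some }j,$$

*or $c$ is even and*

$$\frac{(c+2)\lambda}c+\frac{(c+1)\nu}3=\xi_j+\xi_l+\Big(D-\frac{c+1}3\Big)\mu\quad\text{for some }j<l.$$

*In particular, for fixed $c,\lambda,\nu$, the series diverges and the rate matrices are not rational for all $\mu$ outside a bounded set that can accumulate only at $0$.*

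*Proof.* The two alternatives are (3.1) with $\deg E_0=0$ and $\deg E_0=1$, after the time unit is restored. The $\xi_j$ do not depend on $\mu$, and $D-(c+1)/3>0$. ∎

## 4. Asymptotic bounds for the coefficients

Let $B_m$ be the Bell numbers. They are log-convex, they satisfy $B_m\le mB_{m-1}$, and $B_m^{1/m}\sim m/(e\log m)$ [4, 5]. For a formal Laurent series $f=\sum f_mz^{-m}$, put

$$\beta(f)=\limsup_{m\to\infty}\Big(\frac{\|f_m\|}{B_m}\Big)^{1/m}=\limsup_{m\to\infty}\frac{e\log m}m\,\|f_m\|^{1/m}.$$

**Lemma 4.1.** *For $b\ge0$, the scalar series with $\beta(f)\le b$ form a field containing $\mathbb C(z)$. Consequently $\beta(\hat r)=\beta(\hat X)$ for $c\ge3$.*

*Proof.* Multiplication by $z^{\pm1}$ does not change $\beta$. Log-convexity gives $B_m/B_{m-1}\ge B_m^{1/m}$ and

$$\sum_{j=1}^{m-1}B_jB_{m-j}\le2B_{m-1}+2mB_{m-2}=o(B_m).$$

This proves closure under products. For inverses, let $f=\sum_{m\ge1}f_mz^{-m}$ with $f_m=O(b_1^mB_m)$, and put $g=1/(1-f)$. Then $g_m=f_m+\sum_{j=1}^{m-1}f_jg_{m-j}$. The same estimate gives $g_m=O(b_1^mB_m)$ by induction. The last assertion follows from Lemma 2.3. ∎

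**Lemma 4.2.** *If $\hat X$ diverges, then $\beta(\hat X)\ge1/p$.*

*Proof.* See Appendix C. ∎

**Theorem 4.1.** *Fix $c\ge3$ and the rates, with $\rho<1$.*

(i) *If $\lambda_2>0$, then*

$$\frac12\le\limsup_{m\to\infty}\frac{e\log m}m\,\|\Theta_m\|^{1/m}\le1.$$

(ii) *If $\lambda_2=0$, then either the Taylor series converges or this upper limit equals $1$.*

(iii) *In both cases, as $n\to\infty$,*

$$\Big\|r^{(n)}-\sum_{0\le j\le n\log n}\Theta_jn^{-j}\Big\|\le n^{-(1+o(1))n}.$$

*Proof.* The lower bounds follow from Theorem 3.1 and Lemmas 2.3, 4.1 and 4.2.

For the upper bounds, put

$$M_m=\sum_{k\ge0}\frac{K^k(L+k)^m}{k!}.$$

For each $s\in(0,1)$, Stirling's formula gives $M_m=O(\sup_{x\ge1}x^{m-sx})$. The $m$th root of this supremum is asymptotic to $m/(es\log m)$. Hence

$$M_m^{1/m}\le(1+o(1))\frac m{e\log m}.\tag{4.1}$$

Let $u_0(z)=\Phi(z,X_\infty)$ and $u_k(z)=\Phi(z,X_k(z))-\Phi(z,X_{k-1}(z))$. The function $u_k$ is holomorphic on $|z|\ge L+k$, including infinity. By (2.7), it is bounded there by $K_1K^k/k!$, for a constant $K_1$. By Cauchy's inequality, its coefficient of $z^{-j}$ has norm at most $K_1K^k(L+k)^j/k!$. Summing over $k$ gives $\|\Theta_m\|\le K_1M_m$. This proves (i) and (ii).

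For large integers $n$, we have $r^{(n)}=\sum_ku_k(n)$, and (2.7) gives $\|u_k(n)\|\le K_1K^k/k!$ for every $k$. Compare $u_k(n)$ with its expansion through order $m$. If $L+k<n$, we bound the remainder by a geometric series. Otherwise, we bound the value and the $m+1$ terms separately. In both cases, the difference is at most

$$K_1(n+m+2)\,\frac{K^k}{k!}\Big(\frac{L+k}n\Big)^m.$$

The total error is therefore at most $K_1(n+m+2)M_mn^{-m}$. For $m=\lfloor n\log n\rfloor$, (4.1) bounds this by $e^{-(1+o(1))m}$. ∎

**Remark 4.1.** Part (iii) reconciles divergence with the good accuracy reported in [10]. For large $n$, the partial sums come extremely close to $r^{(n)}$ before they move away.

## 5. Explicit solutions for three servers

We now show that the exceptional set in Theorem 3.2 can be nonempty. Write $(\xi)_n=\xi(\xi+1)\cdots(\xi+n-1)$.

**Theorem 5.1.** *Let $c=3$, $\lambda_2=0$ and $\mu=1$. For every even integer $k\ge0$, there are rates $\lambda,\nu$ with $\rho<1$ and $\lambda/3=\xi_1+k+2$ for which*

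$$\pi_{i,n}=\frac{(\xi_1)_n}{n!}\,\rho^n\,q_i(n),\qquad 0\le i\le3,\quad n\ge0,$$

*where the $q_i$ are polynomials and $\deg q_0=k$. For these infinitely many queues, the rate matrices are rational and the Taylor series converges.*

*Proof.* Put $x=n+\lambda$ and $t=\lambda/3$. Then $P(n)=x(x+\nu)(x+2\nu)-\lambda\nu(3x+2\nu)$. Equations (2.4) with $i=0,1,2$ are equivalent to

$$\begin{aligned}\nu\sigma_{1,n}&=xy_n,\\ 2\nu^2\sigma_{2,n}&=[x(x+\nu)-\lambda\nu]y_n-\nu y_{n+1},\\ 6\nu^3\sigma_{3,n}&=P(n)y_n-\nu(3x+2\nu+2)y_{n+1}.\end{aligned}\tag{5.1}$$

Equation (2.5) at level $n+1$ becomes

$$\rho P(n)y_n-V(n)y_{n+1}+\nu y_{n+2}=0,\tag{5.2}$$

where $V(n)=(x+1+\nu)(x+1+2\nu)+t(3x-\nu+2)$.

If (5.1) and (5.2) hold for $n\ge0$, then so does (2.4) with $i=3$. Indeed, the sum of the four equations (2.4) is a consequence of (2.5).

*A finite linear problem.* The ratio $\xi_1/\nu$ is an analytic function $g(\rho)$ of $\rho$ alone. By Lemma 2.1, $0<g(\rho)<\rho$ on $(0,1)$. For each $\rho\in(0,1)$, choose

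$$\nu=\frac{k+2}{\rho-g(\rho)},\qquad\lambda=3\rho\nu.$$

Then $\xi:=\xi_1=t-k-2$. Put

$$U(n)=\frac{P(n)}{n+\xi}=n^2+(3\lambda+3\nu-\xi)(n-\xi)+3\lambda^2+3\lambda\nu+2\nu^2.$$

The substitution $y_n=\rho^n(\xi)_nq(n)$ turns (5.2) into $\mathcal Lq=0$, where

$$\begin{aligned}\mathcal Lq(n)&=U(n)q(n)-V(n)q(n+1)+t(n+1+\xi)q(n+2)\\&=-U(n)\Delta q(n)+t(n+1+\xi)\Delta q(n+1)+(kn+\kappa)q(n+1).\end{aligned}$$

Here $\Delta$ is the forward difference and

$$\kappa=2t(t-\nu)+(6k+5)t+3(k+1)\nu+(k+1)(k+3).$$

We have $\mathcal Ln^j=(k-j)n^{j+1}+O(n^j)$. So $\mathcal L$ acts on the real polynomials of degree at most $k$, and every nonzero element of its kernel has degree exactly $k$. Its determinant on this space is continuous in $\rho$. We find its sign at both ends of $(0,1)$, using the variable $s=n/\nu$.

*The limit $\rho\to0$.* The other two eigenvalues of $H/\nu$ tend to $1$ and $2$, and $\det(H/\nu)=27\rho^3$. Hence $g=O(\rho^3)$, $\nu\to\infty$, $t\to k+2$ and $\kappa/\nu\to k-1$. Therefore

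$$\nu^{-1}\mathcal L\to-(s+1)(s+2)\frac d{ds}+ks+k-1.$$

The limit has eigenfunctions $(s+1)^j(s+2)^{k-j}$ with eigenvalues $-j-1$, for $0\le j\le k$. Its determinant is negative because $k$ is even.

*The limit $\rho\to1$.* We have $g(1)=1$, and differentiating $P(-\xi)=0$ gives $g'(1)=27/17$. Hence $\nu\to\infty$, $\nu-t\to17(k+2)/10$ and $\kappa/\nu\to(28k+6)/5$. Therefore

$$\nu^{-1}\mathcal L\to-(s^2+10s+26)\frac d{ds}+ks+\frac{28k+6}5.$$

The limit has eigenfunctions $(s+5+\mathrm i)^j(s+5-\mathrm i)^{k-j}$ with eigenvalues $(3k+6)/5+\mathrm i(2j-k)$. Its determinant is positive.

It follows that $\mathcal L$ has a nonzero kernel for some $\rho\in(0,1)$. The resulting $\sigma_{i,n}/n!$ is a nonzero solution of the balance equations, and it decays geometrically. After multiplication by the exit rates, it is a summable invariant vector of the irreducible jump chain. It is therefore a multiple of $\pi$. The stated form follows from (5.1), and $r^{(n)}=\pi_n/\pi_{3,n-1}$ is rational. ∎

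**Corollary 5.1.** *For the M/M/3/3 retrial queue with $\lambda:\nu:\mu=15:28:2$,*

$$\pi_n=\pi_{0,0}\binom{2n}n\Big(\frac5{112}\Big)^n\left(1,\ \frac{2n+15}{28},\ \frac{2n^2+53n+110}{784},\ \frac{(2n+1)(n+19)(2n+75)}{65856}\right).$$

*Proof.* Here $\lambda=15/2$, $\nu=14$, $\rho=5/28$ and $P(n)=(n+\frac12)(x^2+49x+420)$. Thus $\xi=1/2$, $k=0$ and $\kappa=0$, so $\mathcal L1=0$. Substitute $y_n=\rho^n(1/2)_n$ into (5.1). ∎

## 6. Concluding Remarks

For a stable queue with a guard channel and a positive rate of fresh calls, the expansion of [10] converges with two servers and diverges with more. For the ordinary retrial queue, an irregular singular point does not rule out a closed form, as Theorem 5.1 shows. We have not determined the value of the upper limit in Theorem 4.1(i), or whether the series of every nonzero entry diverges. It also remains open whether the ordinary queue has exceptional parameters for some $c\ge4$.

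## Appendix A. Proof of Lemma 2.2

Solve (2.4) for $\sigma_{i+1,n}$, for $i=0,\dots,c-2$ in turn. This gives

$$\sigma_{i,n}=\sum_{0\le j\le i/2}g_{i,j}(n)\,y_{n+j},\qquad i<c,\tag{A.1}$$

where $g_{0,0}=1$ and

$$(i+1)\nu g_{i+1,j}(n)=(n+\lambda+i\nu)g_{i,j}(n)-\lambda g_{i-1,j}(n)-g_{i-1,j-1}(n+1).$$

By induction, $g_{i,j}$ is a polynomial of degree $i-2j$ with leading coefficient

$$\frac{(-1)^j}{2^j\,j!\,(i-2j)!\,\nu^{i-j}}.$$

Let $h_j\ne0$, for $0\le j\le d$, be this coefficient when $i=c-1$.

Eliminate $\sigma_{c,n}$ between (2.4) with $i=c-1$ and (2.5) at level $n+1$:

$$\begin{aligned}&(n+\lambda+(c-1)\nu)\sigma_{c-1,n}-\lambda\sigma_{c-2,n}-\sigma_{c-2,n+1}-n\lambda_2\sigma_{c-1,n-1}\\&\qquad=c\nu\sigma_{c,n}=\rho^{-1}\Big(\sum_{i<c}\sigma_{i,n+1}-\lambda_2\sigma_{c-1,n}\Big).\end{aligned}\tag{A.2}$$

Inserting (A.1) and dividing by $n^c$ gives

$$\sum_{j=1-p}^{d+1}\alpha_j(n)v_j(n)=0.\tag{A.3}$$

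The $\alpha_j$ are rational, and they have the finite nonzero limits

$$\alpha_{-1}(\infty)=-\lambda_2h_0\ \ (p=2),\qquad\alpha_0(\infty)=h_0,\qquad\alpha_{j+1}(\infty)=-h_j/\rho\ \ (0\le j\le d).$$

By definition, $v_{j+1}(n)$ equals $v_j(n+1)$ multiplied by $1$, $n^{-1}$ or $n^{-2}(1+1/n)^{2j-1}$, according as $j=-1$, $j=0$ or $j\ge1$. Equation (A.3) then takes $(v_{2-p},\dots,v_{d+1})(n)$ to $v(n)$ by a companion matrix. The determinant of this matrix is $\pm\alpha_{d+1}/\alpha_{1-p}$, and that of its leading $p\times p$ block is $\pm\alpha_1/\alpha_{1-p}$. This gives the form of $A$ and property (a).

Below, $O(1/n)$ stands for a linear form in $v(n)$ whose coefficients are rational and vanish at infinity. From (A.1),

$$\sigma_{i,n}=n^i\Big(\frac{v_0}{i!\nu^i}+O(1/n)\Big)\quad(i<c),$$

$$\sigma_{c-1,n-1}=n^{c-1}\big(h_0v_{-1}+O(1/n)\big)\quad(p=2).$$

Together with (2.5), these define $Z_0$ and the first $c$ columns of $Z_1$, and they prove (b) and (d). The last column of $Z_1$ comes from (A.2), with $v_{d+1}$ eliminated by (A.3). It is bounded at infinity.

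Finally, the linear forms $\sigma_{0,n},\sigma_{2,n},\dots,\sigma_{2d,n}$ determine $y_n,\dots,y_{n+d}$ by a triangular system. If $p=2$, the form $\sigma_{c-1,n-1}$ then determines $y_{n-1}$. This proves (c). ∎

## Appendix B. Proof of Lemma 3.3

Since $W$ is rational, (2.1) and (2.2) hold identically in the level. Moreover, $\det W'\not\equiv0$.

Fix $\zeta\in\mathbb C$, and let $m,n$ range over $\zeta+\mathbb Z$, with its natural order. Let $\mathcal O$ be the discrete valuation ring of rational functions of a variable $t$ that have no pole at $t=0$. Spans and lengths of modules are taken over $\mathcal O$. We use the following standard fact. If the generators of a module satisfy a square system of relations, then its length is at most the order of vanishing of the determinant of that system.

Define matrices over $\mathbb C(t)$, for all $n\in\zeta+\mathbb Z$, by

$$\Sigma'_\zeta=I_p,\qquad\Sigma_n=\Sigma'_{n-1}W(n+t).$$

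Their columns $\sigma_{i,n}$ satisfy (2.4) and (2.5), with $n+t$ in place of $n$ in the coefficients. Let $\mathcal T$ be the span of all these columns, and let $\mathcal M_n$ be the span of the columns of $\Sigma'_n$. Put

$$\mathcal A_n=\mathcal M_n+\operatorname{span}\{\sigma_{i,m}:m>n\},\qquad\mathcal B_n=\operatorname{span}\{\sigma_{i,m}:2(m-n)+i\le c+1\}.$$

The modules $\mathcal A_n$ decrease with $n$, and the modules $\mathcal B_n$ increase. Also $\mathcal A_n+\mathcal B_n=\mathcal T$ and $\mathcal M_n\subset\mathcal A_n\cap\mathcal B_n$.

For all but finitely many $n$, the matrix $W$ has no pole at $n$ and $\det W'(n)\ne0$. For such $n$, the columns of $\Sigma_n$ span $\mathcal M_n=\mathcal M_{n-1}$. Hence $\mathcal T$ is free of rank $p$. Moreover, $\mathcal A_n=\mathcal M_n$ far to the right and $\mathcal B_n=\mathcal M_n$ far to the left. So the nonnegative integers

$$s(n)=\operatorname{len}\big((\mathcal A_n\cap\mathcal B_n)/\mathcal M_n\big)$$

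vanish for all but finitely many $n$.

Since $\mathcal T/(\mathcal A_n\cap\mathcal B_n)\cong\mathcal T/\mathcal A_n\oplus\mathcal T/\mathcal B_n$, we have

$$\operatorname{len}(\mathcal T/\mathcal M_n)=\operatorname{len}(\mathcal T/\mathcal A_n)+\operatorname{len}(\mathcal T/\mathcal B_n)+s(n).$$

The left side is the order of $\det\Sigma'_n$ at $t=0$, up to a constant independent of $n$. Taking differences gives

$$\operatorname{ord}_n\det W'=\operatorname{len}(\mathcal A_{n-1}/\mathcal A_n)-\operatorname{len}(\mathcal B_n/\mathcal B_{n-1})+s(n)-s(n-1).\tag{B.1}$$

**The first quotient.** It is generated by $\sigma_{0,n},\dots,\sigma_{c-p,n}$ and the $p$ columns of $\Sigma'_{n-1}$. Modulo $\mathcal A_n$, equations (2.4) with $i\le c-p$ involve only the first group of generators, with matrix $(n+t)I+H$. If $p=2$, the equation with $i=c-1$ brings in $\sigma_{c-1,n-1}$ with coefficient $(n+t)\lambda_2$. Equation (2.5) brings in $\sigma_{c,n-1}$ with coefficient $\lambda$. These relations form a block triangular square system, so

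$$\operatorname{len}(\mathcal A_{n-1}/\mathcal A_n)\le\operatorname{ord}_n\big(z^{p-1}P(z)\big).\tag{B.2}$$

**The second quotient.** Call $2(m-n)+i$ the height of $\sigma_{i,m}$. The quotient is generated by the columns of height $c$ or $c+1$. There is exactly one such column for each $i$, and we call it $x_i$. Modulo $\mathcal B_{n-1}$, equations (2.4) at heights $c-1$ and $c$ read

$$x_{i-1}-e_ix_i+(i+1)\nu x_{i+1}=0,\qquad0\le i\le c.$$

Here $x_{-1}=x_{c+1}=0$, and

$$e_i=\begin{cases}0,&c-i\text{ odd},\\ \lambda+i\nu+\big(n+t+\frac{c-i}2\big)1_{i<c},&c-i\text{ even}.\end{cases}$$

The leading minors of this system satisfy $D_0=1$ and $D_{i+1}=-e_iD_i-i\nu D_{i-1}$.

For odd $c$, this gives $D_{c+1}=(-\nu)^{(c+1)/2}c!!$, a nonzero constant.

For $c=2k$, it gives

$$D_{c+1}=-(-\nu)^k\,c!!\sum_{j=0}^k\phi_je_{2j},\qquad\phi_j=\frac{(2j-1)!!}{(2j)!!}.$$

Induction on $k$ shows that

$$\sum_{j=0}^k\phi_j=(2k+1)\phi_k,\qquad\sum_{j=0}^kj\phi_j=\frac{k(2k+1)}3\phi_k.$$

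Therefore $\sum_j\phi_je_{2j}=c\,\phi_k\,(n+t+\eta)$. For both parities of $c$, we conclude that

$$\operatorname{len}(\mathcal B_n/\mathcal B_{n-1})\le\operatorname{ord}_nE.\tag{B.3}$$

**The factorization.** Carry out this construction in every class modulo $\mathbb Z$. Only finitely many classes contain a pole of $W$ or a zero of $\det W'$. In the other classes all the lengths vanish. Hence $S(z)=\prod_n(z-n)^{s(n)}$ is a polynomial, and (B.1)–(B.3) give the stated formula.

Finally, $\sigma_{0,n+1}$ lies in $\mathcal A_n\cap\mathcal B_n$, so $t^{s(n)}\sigma_{0,n+1}\in\mathcal M_n$. The coordinates of $\sigma_{0,n+1}$ in the basis $\Sigma'_n$ are the $w_{\ell,0}(n+1+t)$. Thus $S(z)w_{c,0}(z+1)$ has no finite pole. By (2.9), it is a nonzero polynomial of degree $\deg S-(c-1)$. Hence $\deg S\ge c-1$. ∎

## Appendix C. Proof of Lemma 4.2

We divide the region containing the poles of $X$ into cells. We then show that no cell has too small a principal part, and we detect that principal part in the coefficients of $\hat X$.

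**Step 1: the cells.** We claim that there are $x_0<-L$, an integer $N\ge1$ and $\theta\in(0,1)$ such that the rectangles

$$\Gamma_k=\{z:x_0-k-1\le\operatorname{Re}z\le x_0-k,\ |\operatorname{Im}z|\le L+1\},\qquad k\ge0,$$

have two properties:

- $\|X-X_\infty\|\le\delta$ on $\partial\Gamma_k$;
- $q_kX$ is holomorphic on $\Gamma_k$ for some monic polynomial $q_k$ of degree at most $N$, whose zeros lie in $\Gamma_k$ at distance at least $\theta$ from $\partial\Gamma_k$.

Let $\Omega=\{-L-4<\operatorname{Re}z<-L,\ |\operatorname{Im}z|<L+2\}$. Choose a nonzero polynomial $q$ such that $qX$ is holomorphic on $\overline\Omega$. The matrix

$$Y_k(z)=q(z)\,(I,X(z))\,A(z-1)\cdots A(z-k)$$

is holomorphic on $\Omega$. Outside a discrete set, it has the same row space as $(I,X(z-k))$.

Let $\chi(z)$ be the leading $p\times p$ minor of $(I,X_\infty)A(z)$. For $|z|\ge L$, it is nonzero and of exact order $1/z$. Let $\omega_k$ be the vector of $p\times p$ minors of $Y_k$, divided by $\prod_{j=1}^k\chi(z-j)$. Let $\omega_\infty$ be the vector of minors of $(I,X_\infty)$. Write

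$$\omega_k=f_k\,\omega_\infty+g_k,$$

where $f_k$ is scalar and the leading entry of $g_k$ is zero.

The $p$th compound matrix of $A(z)$, divided by $\chi(z)$, maps $\omega_\infty$ to the vector of minors of $(I,F_z(X_\infty))$. That vector is $\omega_\infty+O(1/z)$, and its leading entry is exactly $1$. All rows of this normalized compound matrix except the first are $O(1/z)$. Hence, uniformly on $\Omega$,

$$|f_k-f_{k-1}|\le\frac{K_2}k\|g_{k-1}\|,\qquad\|g_k\|\le\frac{K_2}k\big(|f_{k-1}|+\|g_{k-1}\|\big).$$

For large $k$, the quantity $|f_k|+k^{-1/2}\|g_k\|$ grows at step $k$ by a factor of at most $1+O(k^{-3/2})$, so it is bounded. The two inequalities then give $g_k=O(1/k)$, and show that $f_k$ converges uniformly to a holomorphic function $f$.

If $\operatorname{Im}z>L$ and $q(z)\ne0$, then $X(z-k+1)-X_\infty=O(1/k)$. Since $\Lambda_{z-k}=O(1/k)$, the ratios $f_k/f_{k-1}$ are nonzero and equal $1+O(k^{-2})$. Thus $f\not\equiv0$.

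The entries of $X(z-k)-X_\infty$ are, up to sign, entries of $g_k/f_k$. Choose $x_0\in(-L-2,-L-1)$ so that $f$ has no zero on the vertical sides of $\Gamma_0$. Then $X(z-k)\to X_\infty$ uniformly near those sides. By Hurwitz's theorem, the number of zeros of $f_k$ in $\Gamma_0$ is bounded. The horizontal sides lie in $\mathcal D$, and all poles have $|\operatorname{Im}z|\le L$. So the claim holds for large $k$. Decreasing $x_0$ by an integer makes it hold for every $k\ge0$.

**Step 2: the size of the principal parts.** Put

$$\varepsilon_k=\inf_G\ \sup_{\partial\Gamma_k}\|X-G\|,$$

where $G$ ranges over the functions that are continuous on $\Gamma_k$ and holomorphic inside it. The constant $X_\infty$ is one of them, so we may restrict the infimum to those $G$ that are within $\delta$ of $X$ on $\partial\Gamma_k$. By the maximum principle, such a $G$ takes its values in $\mathcal U$.

We can therefore move $G$ to the neighbouring cells, as $F_z(G(z+1))$ and $F_{z-1}^{-1}(G(z-1))$. By (2.6) and (2.8), $\varepsilon_{k+1}\le K\varepsilon_k/(k+1)$ and $\varepsilon_{k-1}\le K_3k^p\varepsilon_k$. Thus

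$$\varepsilon_0\,K_3^{-k}(k!)^{-p}\le\varepsilon_k\le\varepsilon_0\,K^k/k!.\tag{C.1}$$

Suppose that $\varepsilon_0=0$. Then all polynomial moments of $X$ on every $\partial\Gamma_k$ vanish, so no cell contains a pole. By the maximum principle, $X$ is bounded near infinity, and $\hat X$ converges. This contradicts our hypothesis, so $\varepsilon_0>0$.

**Step 3: a residue formula.** For every polynomial $\psi$,

$$[z^{-1}]\,\psi\hat X=\sum\operatorname{Res}\,\psi X,\tag{C.2}$$

where the residues are summed cell by cell, together with the finitely many outside the cells.

To see this, integrate $\psi X$ around the rectangle $x_0-J\le\operatorname{Re}z\le J$, $|\operatorname{Im}z|\le J$, for a large integer $J$. On its boundary, Step 1 and (2.6) give $X=X_k+O(J^{-k})$ for each fixed $k$. Take $k>\deg\psi+2$ and let $J\to\infty$.

**Step 4: isolating one cell.** Suppose that $\beta(\hat X)<b<1/p$. Let $q_*$ be a monic polynomial whose zeros are the poles of $X$ outside the cells, with enough multiplicity to clear them. For large $k$, put $m=\lfloor pk\log k\rfloor$ and

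$$Q=q_*\prod_{\substack{0\le j\le100k\\ j\ne k}}q_j,\qquad\psi_l(z)=k^{-m-\deg Q}\,z^mQ(z)\,(z+k)^l,\quad0\le l<N.$$

The degree of $Q$ and the moduli of its zeros are $O(k)$. The zeros of $q_j$ are at distance at least $\theta|j-k|$ from $\Gamma_k$, and $|z|\ge k$ on $\Gamma_k$. By Stirling's formula, $|\psi_0|\ge e^{-O(k)}$ on $\Gamma_k$.

Let $J_l=\frac1{2\pi\mathrm i}\oint_{\partial\Gamma_k}\psi_lX\,dz$. The principal part of $\psi_0X$ in $\Gamma_k$ is

$$\Pi(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Gamma_k}\frac{q_k(z)-q_k(w)}{q_k(z)(z-w)}\,\psi_0(w)X(w)\,dw.$$

The kernel is a polynomial in $w+k$ of degree less than $N$. For $z\in\partial\Gamma_k$, its coefficients are bounded uniformly in $k$. Since $X-\Pi/\psi_0$ is holomorphic on $\Gamma_k$, we obtain

$$\varepsilon_k\le e^{O(k)}\max_l\|J_l\|.\tag{C.3}$$

By (C.2),

$$J_l=[z^{-1}]\,\psi_l\hat X-\sum_{j>100k}\frac1{2\pi\mathrm i}\oint_{\partial\Gamma_j}\psi_lX\,dz.$$

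We estimate the first term. The polynomial $\psi_l$ contains only powers $z^s$ with $m\le s\le m+O(k)$, and their coefficients have modulus at most $k^{-s}e^{O(k)}$. For these $s$, the coefficient of $z^{-s-1}$ in $\hat X$ has norm at most

$$b^{s+1}B_{s+1}=\big((1+o(1))\,bpk/e\big)^{s+1}.$$

So the first term has norm at most $(bp/e)^me^{o(m)}$.

For the sum, write $j=uk$ with $u>100$. For large $k$, on $\Gamma_j$ we have

$$|\psi_l|\le k^N(2u)^{m+O(k)}\le(2u)^{3k\log k}\le k^{j/4}.$$

Also $\varepsilon_j\le k^{-3j/4}$, by (C.1). Subtracting a holomorphic function from $X$ does not change the integral over $\partial\Gamma_j$, so that integral is $O(k^{-j/2})$. The whole sum is $O(k^{-50k})$.

Now (C.3) gives

$$\varepsilon_k\le(bp/e)^me^{o(m)}+k^{-49k},$$

whereas (C.1) gives $\varepsilon_k\ge e^{-m-O(k)}$. Since $bp<1$ and $m\le2k\log k$, these bounds are incompatible for large $k$. Hence $\beta(\hat X)\ge1/p$. ∎
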